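# A sharp boundary for exact anomaly detection in heavy-tailed time series, and its dependence on the arithmetic of the coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact detection of about $n^{1-\beta}$ anomalies that share a mean shift of fixed direction. The noise is a stable, invertible vector ARMA series of fixed dimension, with Student innovations and zero initial values. We find the sharp minimax boundary over all placements of the anomalies. Above it, for shifts of at most polynomial size, a detector that knows only the ARMA filter has vanishing Hamming risk. Below it, every detector fails with probability tending to one in the worst case. The boundary is governed by cancellation between nearby anomalies, which makes it depend on number-theoretic properties of the model. For a first-order moving average with coefficient $\theta\in(0,1)$, a shift polynomial in $n$ is necessary exactly when $\theta$ is a root of a nonzero polynomial with coefficients $0,\pm1$. Such $\theta$ are dense in $[1/2,1)$, yet a shift $\exp(O(\sqrt{\log n}))$ suffices for almost every $\theta$. We give an explicit lower bound for all $\theta$ and prove that it is sharp for $\theta\le1/2$ and for reciprocals of Garsia numbers.

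*Keywords:* exact anomaly detection, minimax lower bound, Student distribution, ARMA model, Garsia number

## 1 Introduction

A transient disturbance that shifts one measurement of a time series is called an additive outlier [7, 14]. It is usually sought among the residuals of a fitted model. This is difficult when the innovations are heavy-tailed, because large residuals then also occur without any anomaly. Moreover, one anomaly affects many residuals [16], so the traces of nearby anomalies overlap.

Detection is called exact if the expected number of misclassified observations tends to zero. For independent univariate Gaussian data, the sharp boundary has order $\sqrt{\log n}$ and is given by Butucea et al. [3]. Turčičová and Martinková [15] propose a threshold detector for multivariate Gaussian data with unknown covariance and apply it to ARIMA and VAR residuals. They identify independence and normality as the main limitation of their method, and suggest Student noise as a direction for further work.

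Several related problems have been studied. Minimax selection under independent light-tailed noise is treated in [2]. Gao and Stoev [8] obtain exact recovery boundaries for thresholding under dependence, and show that thresholding can be suboptimal under heavier tails. Arias-Castro and Ying [1] show an advantage of scan statistics in testing for a sparse mixture with heavy tails. Hall and Jin [10] show that Gaussian dependence can make testing easier. We are not aware of a published minimax boundary for exact detection under noise that is both dependent and heavy-tailed.

In this paper, we determine this boundary for stable, invertible vector ARMA series with Student innovations. The lower bound holds even if all parameters are known. The matching detector does not use the shift, the sparsity, the degrees of freedom or the scatter matrix. If only a vanishing probability of error is required, then near the boundary it does not need the ARMA filter either.

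The boundary cannot in general be found by studying a single anomaly. In the moving average with coefficient $(\sqrt5-1)/2$, two consecutive anomalies leave the same infinite trace as one anomaly at the next time point. This forces a polynomially large shift, whereas a subpolynomial shift suffices at every rational coefficient in $(0,1)$. At the coefficients $2^{-1/m}$, we find the exact effect of approximate cancellation by using a consequence of the Subspace Theorem.

Section 2 presents the model, the detector, and the upper and lower bounds. Section 3 evaluates the boundary, and Section 4 discusses the results. The proofs are given in the Appendix.

## 2 Methods

Consider observations in $\mathbb R^p$ of the form
$$X_t=\eta_ta+\varepsilon_t,\qquad \Phi(B)\varepsilon_t=\Theta(B)Z_t,\qquad t=1,\dots,n. \tag{1}$$
Here $\eta_t\in\{0,1\}$ are deterministic anomaly indicators, $B$ is the backshift operator, and all series vanish for $t\le0$. The matrix polynomials $\Phi,\Theta$ satisfy $\Phi(0)=\Theta(0)=I$, and their determinants have no zeros in $|z|\le1$.

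The $Z_t$ are independent Student vectors with $\nu>0$ degrees of freedom and scatter matrix $\Sigma>0$. We use only two properties of their density $f$:
$$f(z)\asymp(1+\|z\|)^{-\alpha},\quad \alpha=\nu+p,\qquad\text{and}\qquad \log f\text{ is Lipschitz}. \tag{2}$$
The shift is $a=Av$, where $v$ is a unit vector and $A=A_n\ge e$. We write $w=\log A$. The quantities $p,\nu,\Sigma,\Phi,\Theta,v$ do not depend on $n$.

Let $\Pi(z)=\Theta(z)^{-1}\Phi(z)=\sum_j\Pi_jz^j$ and $\Psi(z)=\Pi(z)^{-1}=\sum_j\Psi_jz^j$. The residuals are
$$Y_t=\Pi(B)X_t=Z_t+b_t(\eta),\qquad\text{where}\quad b_t(h)=\sum_{j\ge0}\Pi_ja\,h_{t-j}.$$

### 2.1 Thresholding methods for residuals

A thresholding method flags $t$ when a fixed norm of $Y_t$ exceeds a threshold, which may depend on the data. Suppose that there are $O(n^{1-\beta})$ anomalies, with $\beta>0$. The largest residual at a regular time then has order $n^{1/\nu}$ in probability, while the residual at the first anomaly is $O_P(A)$. Hence every such method fails with probability tending to one if $A=o(n^{1/\nu})$.

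### 2.2 Setting an asymptotically exact detector

**Sparsity conditions.** Fix $\beta\in(0,1)$ and $0<c_0<1<c_1$, and put $k=n^{1-\beta}$. Let $|h|$ denote the number of nonzero entries of $h$. We use the two-sided class of [15],
$$H_{n,\beta}=\{\eta\in\{0,1\}^n:\ c_0k\le|\eta|\le c_1k\}.$$

**Distance measure.** A *pattern* is a nonzero, finitely supported sequence $h$ with entries in $\{-1,0,1\}$. It represents the difference of two placements of anomalies. Its *weight* is
$$W(h)=\sum_{t\in\mathbb Z}\log^+\|b_t(h)\|.$$
Let $W^\pm$ be the infimum of $W(h)$ over all patterns, and let $W^+$ be the infimum over nonnegative patterns.

Let $\Gamma$ be the continuous function that vanishes on $(-\infty,0]$ and, for $j=0,1,\dots$, has slope $\nu$ on $(2j,2j+1)$ and slope $\nu_0=\min(\nu,p)$ on $(2j+1,2j+2)$. Its average slope is $\mu=(\nu+\nu_0)/2$. Define
$$\tau=\frac{\beta\log n}{\alpha},\qquad V_n=\min\{W^+-\tau,\ W^\pm\},\qquad \mathcal I_n=\frac{w\,\Gamma(V_n/w)}{\log n}. \tag{3}$$
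If $A=n^{o(1)}$, this simplifies to $\mathcal I_n=\mu(V_n)_+/\log n+o(1)$.

**Detector.** Put
$$R=e^{(\log\log n)^2},\qquad \ell=\lceil\log^2n\rceil,\qquad M=\ell^2,\qquad L(y)=\log^+(\|y\|/R).$$

1. Let $J_0=\#\{t:\|Y_t\|>R\}$ and $\hat\alpha=p+\log\big(n/(J_0\vee1)\big)/\log R$.

2. For $x\in\mathbb Z^p$ with $\|x\|\ge R$, let $J(x)$ count the times $t\in(M,n-M]$ such that
$$\|X_t-x\|\le\sqrt R,\qquad \max_{|s-t|\le M}\min(\|X_s\|,\|X_s-x\|)\le\sqrt R,\qquad \hat\alpha\sum_{|s-t|\le M}L(Y_s)\ge\log n.$$
Let $\hat a$ maximize $J$, and put $\hat\tau=\log\big(n/(J(\hat a)\vee1)\big)/\hat\alpha$.

3. For $\zeta\in\{0,1\}^n$, let $M\cdot D(\zeta)$ be the number of integers covered by the intervals $[t,t+M)$, $t\in\operatorname{supp}\zeta\cup\{n+1\}$. Let $\hat\eta$ minimize
$$\sum_{t=1}^nL\Big(Y_t-\sum_{j\ge0}\Pi_j\hat a\,\zeta_{t-j}\Big)+\hat\tau D(\zeta). \tag{4}$$

**Filter estimator.** After an extreme innovation, a heavy-tailed linear process traces out its impulse response [4]. This gives an estimator of $\Pi$. Put $u_n=n^{1/\nu}/\log n$. Call $t\in(\ell,n-\ell]$ an *onset* if $\|X_t\|>u_n$ and $\|X_s\|\le R$ for $t-\ell\le s<t$. For the first $p$ onsets $t_1,\dots,t_p$, set
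$$\hat\Psi_j=[X_{t_1+j},\dots,X_{t_p+j}]\,[X_{t_1},\dots,X_{t_p}]^{-1},\qquad \hat\Pi(z)=\Big(\sum_{j=0}^{\ell}\hat\Psi_jz^j\Big)^{-1}. \tag{5}$$
If this is undefined, take $\hat\Pi=I$. Let $\hat\eta^{\,*}$ be the detector above with $\hat\Pi$ in place of $\Pi$. It uses no model parameter.

**Asymptotically exact anomaly detection.** The next two theorems show that the boundary is $\mathcal I_n=1-\beta$.

**Theorem 1.** *In model (1), suppose that $\log A=O(\log n)$ and $\liminf\mathcal I_n>1-\beta$. Then*
$$\sup_{\eta\in H_{n,\beta}}\mathrm E_\eta|\hat\eta-\eta|\to0.$$
*If in addition $A=o(n^{1/\nu}/\log n)$, then $\sup_{\eta\in H_{n,\beta}}\mathrm P_\eta(\hat\eta^{\,*}\ne\eta)\to0$.*

**Theorem 2.** *In model (1), suppose that $\limsup\mathcal I_n<1-\beta$. Then*
$$\inf_{\tilde\eta}\sup_{\eta\in H_{n,\beta}}\mathrm E_\eta|\tilde\eta-\eta|\to\infty,\qquad \inf_{\tilde\eta}\sup_{\eta\in H_{n,\beta}}\mathrm P_\eta(\tilde\eta\ne\eta)\to1.$$
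*The infima are over all detectors, including those that know every parameter except $\eta$. The statement also holds along any subsequence of sample sizes.*

We call exact detection *possible* when the first conclusion of Theorem 1 holds, and *impossible* when the conclusions of Theorem 2 hold. Both theorems are proved in Appendix B.

**Remark 1.** Reducing sequence detection to a minimum distance over error patterns is Forney's method [6] for Gaussian channels with intersymbol interference. Here the distance is a sum of logarithms. The two terms of $V_n$ correspond to missing or inventing a group of anomalies, and to mistaking one group for another.

## 3 Examples

### 3.1 Polynomial boundaries

Let $d^\pm\in\mathbb N\cup\{\infty\}$ be the least number of nonzero terms of $(b_t(h))_t$ over all patterns $h$. Define $d^+$ in the same way over nonnegative patterns. Neither depends on $A$.

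**Theorem 3.** *In model (1), let $A=n^\gamma$ with $\gamma>0$. If $d^\pm=\infty$, exact detection is possible for every $\gamma$. If $d^\pm<\infty$, it is possible for $\gamma>\gamma^*$ and impossible for $\gamma<\gamma^*$, where $\gamma^*$ is the unique positive solution of*
$$\gamma\,\Gamma\Big(\min\Big\{d^+-\frac{\beta}{\alpha\gamma},\ d^\pm\Big\}\Big)=1-\beta. \tag{6}$$

For independent observations, $d^+=d^\pm=1$ and $\gamma^*=(1-\beta)/\nu+\beta/\alpha$. This is the largest possible value of $\gamma^*$, and it is smaller than $1/\nu$. Thus thresholding loses a power of $n$ in every model (1), and the restriction on $A$ for $\hat\eta^{\,*}$ holds near the boundary.

### 3.2 First-order moving average

Let $p=1$ and $\varepsilon_t=Z_t-\theta Z_{t-1}$, with $0<\theta<1$. Put $\lambda=\log(1/\theta)$ and
$$\kappa(\theta)=\min_{y\ge0}\Big\{y+\frac{(1-y\log2)_+^2}{2\lambda}\Big\}=\begin{cases}\dfrac1{2\lambda},&\theta\le\frac12,\\[2mm] \dfrac1{\log2}-\dfrac{\lambda}{2\log^22},&\theta>\frac12.\end{cases}$$
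Define
$$r^*(\theta)=\max\Big\{2\lambda\Big(\frac{1-\beta}{\mu}+\frac{\beta}{\nu+1}\Big),\ \frac{1-\beta}{\mu\,\kappa(\theta)}\Big\}. \tag{7}$$
A *Garsia number* is an algebraic integer in $(1,2)$ of norm $\pm2$ whose conjugates all have modulus greater than one [9]. Examples are $2^{1/m}$, $m\ge2$.

**Theorem 4.** *Consider this moving average. In (i)–(iii), let $A=\exp\sqrt{r\log n}$ with $r>0$ fixed.*

*(i) For every $\theta$, exact detection is impossible if $r<r^*(\theta)$.*

*(ii) If $\theta\le1/2$, or if $1/\theta$ is a Garsia number, it is possible whenever $r>r^*(\theta)$.*

*(iii) For every rational $\theta$ and for almost every $\theta$, it is possible if $r$ is large enough, depending on $\theta$.*

*(iv) It is impossible at $A=n^\gamma$ for some $\gamma>0$ if and only if $\theta$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. These roots are dense in $[1/2,1)$. For $\theta=(\sqrt5-1)/2$, the boundary exponent is $\gamma^*=(1-\beta)/(2\mu)$.*

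*(v) For any prescribed sequence $A_n=n^{o(1)}$, there is a dense $G_\delta$ set of transcendental $\theta\in(1/2,1)$ for which exact detection at $A_n$ is impossible along a subsequence.*

The first term of (7) comes from isolated anomalies and vanishes as $\theta\to1$. The second comes from cancellation and stays bounded away from zero. Table 1 illustrates the theorem.

| $\theta$ | Boundary value of $A$ |
|---|---|
| $0$ (independent noise) | $n^{7/24}$ |
| $1/2$ | $\exp\sqrt{\tfrac34\log2\cdot\log n}$ |
| $(\sqrt5-1)/2\approx0.618$ | $n^{1/8}$ |
| $2^{-1/4}\approx0.841$ | $\exp\sqrt{\tfrac27\log2\cdot\log n}$ |

*Table 1. Boundaries for $\nu=3$ and $\beta=1/2$, sharp to first order in $\log A$. Thresholding needs $A$ of order at least $n^{1/3}$ in every row.*

## 4 Discussion

We determined how far the exact detection property of [15] extends to stable ARMA noise with Student innovations. A shift of the Gaussian order $\sqrt{\log n}$ is never enough, because a single anomaly has weight $O(w^2)$ and Theorem 2 applies. On the other hand, residual thresholding can always be improved by a power of $n$. For the first-order moving average, Theorem 4 shows that every open interval of coefficients in $(1/2,1)$ contains both polynomial and subpolynomial boundaries.

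The results are asymptotic. We make no claim about moderate sample sizes or the computational cost of (4). Unit roots, unequal shifts and the critical case $\mathcal I_n\to1-\beta$ are not covered. For almost every $\theta>1/2$, the boundary is characterized by (3), but we have evaluated only the order of its logarithm.

## Appendix A. Properties of patterns

Throughout, $n$ is large and $K$ denotes constants that may change between occurrences. Asymptotic bounds are uniform in $\eta$ and in the patterns concerned.

The number $R=n^{o(1)}$ exceeds every fixed power of $\log n$, and $L$ is $1/R$-Lipschitz. Fix $\rho<1$ with $\|\Pi_j\|+\|\Psi_j\|\le K\rho^j$. Then
$$\|b_t(h)\|\le KA\rho^j\quad\text{if }h\text{ vanishes on }(t-j,t],\qquad j\ge0. \tag{8}$$
In particular, a single anomaly has weight at most $Kw^2$. Every pattern has weight at least $w$, from its first term. If $w=O(\log n)$, then $A\rho^\ell$ is smaller than every power of $1/n$.

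For $T\le\infty$ and a pattern $h$ supported in $(-\infty,T]$, put
$$W_T(h)=\sum_{t\le T}\log^+\|b_t(h)\|,\qquad N_T(h)=\#\{t\le T:\|b_t(h)\|\ge1/R\}.$$

**Lemma A1.**

*(a) If $h_t\ne0$, then $\|b_s(h)\|\ge A/K$ for some $s\in[t-K,t]$.*

*(b) If $w\ge(\log n)^{1/3}$, then $|h|\le KW_T(h)/w$ and $N_T(h)\le KW_T(h)/\sqrt w$.*

*(c) For each $m$, the first $m$ nonzero terms of $b(h)/A$ belong to a finite set that does not depend on $h$ or $A$.*

*Proof.* We have $ah_t=\sum_j\Psi_jb_{t-j}(h)$. By (8), the terms beyond a fixed lag contribute at most $A/2$. This gives (a) and the first bound in (b).

Let $q\ge1$ bound the degrees of $\Phi$ and $\Theta$. Then
$$\Theta(B)b_t(h)=\Phi(B)ah_t. \tag{9}$$
Discard the at most $(q+1)|h|$ times $t$ for which $[t-q,t]$ meets $\operatorname{supp}h$. The remaining times between the first support point and $T$ form at most $|h|$ intervals, on which (9) is homogeneous. Cut each interval into consecutive groups of $q$ times.

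In total, at most $W_T/\sqrt w$ groups contain a term of norm at least $e^{\sqrt w}$. In each interval, consider the first full group without such a term. The recursion is stable, so at most $K(\sqrt w+\log R)$ later terms of that interval reach $1/R$. Therefore
$$N_T\le qW_T/\sqrt w+K|h|(\sqrt w+\log R).$$
Since $\log R\le\sqrt w$, this proves (b).

By (9), the $m$th nonzero term of $b(h)/A$ is a fixed linear function of $q+1$ entries of $h$ and of the $q$ preceding terms. Each preceding term is zero or one of the first $m-1$ nonzero terms. Induction gives (c). ∎

Define $c(u)=\nu u$ on $[0,1]$ and $c(u)=\nu+p(u-1)$ on $[1,2]$. Then
$$c(2-u)=c(u)+\alpha(1-u). \tag{10}$$
Given $h$ and $T$, put $w_t=\log^+\|b_t(h)\|$ and $W=W_T(h)$. For $0\le x\le2W$, let
$$\Lambda_h(x)=\min\Big\{\sum_{t\le T}w_tc(u_t):\ u_t\in[0,2],\ \sum_{t\le T}w_tu_t=x\Big\}.$$
The slopes of $c$ lie in $[\nu_0,\alpha]$, so $\Lambda_h$ is increasing and $\alpha$-Lipschitz. Together with (10), this also gives
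$$\Lambda_h(x)\ge\nu_0x,\qquad \Lambda_h(W+y)=\Lambda_h(W-y)+\alpha y\quad(|y|\le W). \tag{11}$$

**Lemma A2.** *Let $T=\infty$ and fix $K_1$. If $W(h)\le K_1\log n$ and $0\le x\le W(h)$, then $\Lambda_h(x)=w\Gamma(x/w)+o(\log n)$.*

*Proof.* If $\nu\le p$, then $\Lambda_h(x)=\nu x=w\Gamma(x/w)$.

Let $\nu>p$. Then $c$ is concave, so the minimum is attained with all but at most one of the $u_t$ in $\{0,2\}$. Since $c(2)=2\mu$ and $w_t\le w+K$, both $\Lambda_h(x)$ and $w\Gamma(x/w)$ equal $\mu x+O(w)$. This settles the case $w=o(\log n)$.

By passing to subsequences, it remains to treat $w\ge(\log n)/K$. Then $W(h)\le Kw$. By Lemma A1(c), $b(h)$ has a bounded number of nonzero terms, each with $w_t=w+O(1)$. Suppose the minimizer has $j$ coordinates equal to $2$ and one further coordinate $u$. Then $x=(2j+u)w+O(1)$ and $\Lambda_h(x)=w\Gamma(2j+u)+O(1)$, as required. ∎

For a pattern $g$, let $I(g)=\bigcup_{t\in\operatorname{supp}g}[t,t+\ell]$. If $g$ is supported in $[1,n]$, put
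$$G(g)=\sum_{t\in I(g),\ t\le n}\big[L(Z_t)-L(Z_t-b_t(g))\big].$$

**Lemma A3.** *Let $(\log n)^{1/3}\le w=O(\log n)$ and $\delta_n\to0$. Take $T=n$ and $W=W_n(g)$. Uniformly in $g$ and $|y|\le W$,*
$$\mathrm P\big(G(g)\ge y-\delta_nW\big)\le\exp\{-\Lambda_g(W+y)+o(W)\}.$$

*Proof.* The times with $\|b_t\|\le1$ contribute at most $|g|(\ell+1)/R=o(W)$ to $G(g)$. By Lemma A1(b), there are $N\le KW/\sqrt w$ other times. For these, define independent variables $U_t\in[0,2]$ by
$$w_tU_t=\begin{cases}\log^+\|Z_t\|,&\|Z_t\|\le\|b_t\|/2,\\ 2w_t-\log^+\|Z_t-b_t\|,&\|Z_t-b_t\|<\|b_t\|/2,\\ w_t,&\text{otherwise.}\end{cases}$$
In each case, the triangle inequality gives
$$L(Z_t)-L(Z_t-b_t)\le w_t(U_t-1)+\log(3R).$$

For $0<u\le1$, the event $U_t\ge u$ implies $\|Z_t\|\ge e^{w_tu}/2$. For $u>1$, it places $Z_t$ in a set of volume at most $Ke^{pw_t(2-u)}$ on which $f\le Ke^{-\alpha w_t}$. In both cases, $\mathrm P(U_t\ge u)\le Ke^{-w_tc(u)}$.

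Since $N\log R=o(W)$, the event in the lemma implies $\sum_t\lfloor w_tU_t\rfloor\ge W+y-o(W)$. The vector of integer parts has at most $(Kw)^N=e^{o(W)}$ possible values. A value with sum $x$ has probability at most $K^Ne^{-\Lambda_g(x)}$. A union bound and the Lipschitz property of $\Lambda_g$ complete the proof. ∎

## Appendix B. Proofs of statements in Section 2.2

Put $\tau_g=\tau$ if the pattern $g$ has constant sign, and $\tau_g=0$ otherwise. Then $V_n=\inf_g\{W(g)-\tau_g\}$.

Cut a pattern wherever consecutive support points are more than $\ell$ apart, and call the resulting patterns its *pieces*. Cutting only at gaps greater than $M$ gives its *chains*. If $g$ is a piece or a chain of $h$, then (8) gives
$$b_t(h)=b_t(g)+O(A\rho^\ell)\ \text{ on }I(g),\qquad b_t(g)=O(A\rho^\ell)\ \text{ outside }I(g). \tag{12}$$
Call $g$ *complete* if $I(g)\subset[1,n]$. In that case $W_n(g)=W(g)$, provided $w=O(\log n)$.

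### Proof of Theorem 1

Since $\Gamma(u)\le\nu u_+$, the hypothesis gives
$$W^\pm\ge\frac{\log k}{\nu},\qquad W^+\ge\tau+\frac{\log k}{\nu}=\Big(1+\frac{(1-\beta)p}{\nu}\Big)\frac{\log n}{\alpha}. \tag{13}$$
As $W^+\le Kw^2$, it follows that $w\ge\sqrt{\log n}/K$. Moreover, there is $\epsilon>0$ such that every complete pattern satisfies
$$\Lambda_g(W(g)-\tau_g)\ge\log k+2\epsilon W(g). \tag{14}$$
Indeed, if $W(g)>K_1\log n$ with $K_1$ large, this follows from (11). Otherwise it follows from Lemma A2 and the hypothesis.

Let $S=\operatorname{supp}\eta$. We analyze the detector run with any filter $\hat\Pi$, possibly data-dependent, such that
$$\Big(A+\max_t\|X_t\|\Big)\sum_j\|\hat\Pi_j-\Pi_j\|\le\sqrt R. \tag{15}$$
This includes $\hat\Pi=\Pi$. The computed residuals are then $Z_t+b_t(\eta)+O(\sqrt R)$.

**Step 1: an event of high probability.** For $t\in(M,n-M]$, let $\mathcal B_t(x)$ be the event
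$$\max_{|s-t|\le M}\min(\|\varepsilon_s\|,\|\varepsilon_s-x\|)\le\sqrt R,\qquad \alpha\sum_{|s-t|\le M}L(Z_s)\ge\log n-\tfrac14\log k.$$
The function $fe^{\alpha L}$ equals $f$ on $\|z\|\le R$ and is at most $KR^{-\alpha}$ elsewhere. Its integral over the union of any two balls of radius $\sqrt R$ is therefore at most $1+KR^{-\nu}$. Given the past, $\varepsilon_s$ is a translate of $Z_s$. Successive conditioning and Markov's inequality yield
$$\mathrm P\big(\mathcal B_t(x)\mid Z_s,\ s<t-M\big)\le(1+KR^{-\nu})^{2M+1}k^{1/4}/n\le2k^{1/4}/n.$$
Thus, within each residue class of $t$ modulo $2M+1$, the number of these events is dominated by a binomial variable with mean at most $2k^{1/4}$.

Fix a large constant $K_2$. By binomial tail bounds and a union bound, the following statements hold on an event $\Omega$ with $\mathrm P(\Omega^c)=O(n^{-2})$:

- $\max_t\|Z_t\|\le n^{3/\nu}$.
- For $y\in\{R/2,2R\}$, we have $\#\{t:\|Z_t\|>y\}\asymp nR^{-\nu}$.
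- At most $k/M^2$ times $s$ within distance $4M$ of $S$ have $\|Z_s\|>R^{1/4}$.
- For each $x\in\mathbb Z^p$ with $\|x\|\le n^{K_2}$, at most $\sqrt k$ of the events $\mathcal B_t(x)$ occur.

For $K_2$ large, the first statement implies that $J(x)=0$ whenever $\|x\|>n^{K_2}$.

**Step 2: the preliminary estimates on $\Omega$.** Outside the $O(k\ell)$ times in $I(\eta)$, the residuals are $Z_t+O(\sqrt R)$. Hence $J_0\asymp nR^{-\nu}$ and $\hat\alpha=\alpha+o(1)$.

If a time $t$ farther than $2M$ from $S$ is counted in $J(x)$, then $\mathcal B_t(x)$ occurs. Such times contribute at most $\sqrt k$.

Call a time $t$ within distance $2M$ of $S$ *quiet* if $\|Z_s\|\le R^{1/4}$ for all $s\le n$ with $|s-t|\le2M$. All but $o(k)$ of the times within distance $2M$ of $S$ are quiet. At a quiet time, $\|\varepsilon_s\|\le KR^{1/4}$ for $|s-t|\le M$. It can therefore be counted in $J(x)$ only if $t\in S$ and $\|x-a\|\le2\sqrt R$.

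Conversely, let $t\in S\cap(M,n-M]$ be quiet, and let $x$ be a lattice point nearest to $a$. We show that $t$ is counted in $J(x)$. Only the third condition needs checking. Let $g$ be the piece of $\eta$ containing $t$.

- If $|g|\le\ell$, then $I(g)\subset[t-M,t+M]$. By (12) and Lemma A1(b), the sum in that condition is at least $W(g)-N_\infty(g)\log R-o(1)\ge(1-o(1))W^+$. This suffices by (13).
- If $|g|>\ell$, at least $\ell/2$ support points of $g$ lie within $M/2$ of $t$. By Lemma A1(a), the sum is at least $\ell w/K$, which also suffices.

It follows that $J(\hat a)=|S|+o(k)$ and
$$\|\hat a-a\|\le2\sqrt R,\qquad \hat\tau=\tau(1+o(1)). \tag{16}$$

**Step 3: necessary conditions for an error.** Work on $\Omega$, and let $g$ be a piece or a chain of $h=\hat\eta-\eta$. We compare $\hat\eta$ with $\hat\eta-g\in\{0,1\}^n$ in (4).

By (12), (15) and (16), the two arguments of $L$ at $t\in I(g)$ are $Z_t-b_t(g)+O(\sqrt R)$ and $Z_t+O(\sqrt R)$. Outside $I(g)$, the norms of their differences sum to at most $|g|\,\|\hat a\|\sum_{j>\ell}\|\hat\Pi_j\|\le K|g|\sqrt R$. Minimality of $\hat\eta$ therefore gives
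$$G(g)\ge\hat\tau\,[D(\hat\eta)-D(\hat\eta-g)]-o(|g|). \tag{17}$$

The function $D$ is monotone in the support. Adding a point at distance $j$ from $\operatorname{supp}\zeta\cup\{n+1\}$ raises $D(\zeta)$ by at most $\min(1,j/M)$.

Let $g$ be a piece, and add its support points to those of $\hat\eta$, one neighbour at a time. This shows that $D(\hat\eta-g)-D(\hat\eta)\le1+|g|/\ell$. The term $1$ can be omitted if $g$ has a positive entry, since that point already belongs to $\hat\eta$. It can also be omitted if $g$ is incomplete, since we can then start from $n+1$. By (13), (16) and (17), there is a deterministic $\delta_n\to0$ such that each piece satisfies
$$G(g)\ge\begin{cases}-\tau_g-\delta_nW(g),&g\text{ complete},\\ -\delta_nW_n(g),&g\text{ incomplete}.\end{cases} \tag{18}$$

Call a chain *remote* if its distance from $S\cup\{n+1\}$ exceeds $M$. A remote chain $g$ is nonnegative and complete, and $D(\hat\eta)-D(\hat\eta-g)\ge1$. Hence
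$$G(g)\ge\tau-\delta_nW(g). \tag{19}$$

**Step 4: summation over chains.** Put $\omega=e^{-w/K}$ with $K$ large. For a fixed $g$, we apply Lemma A3 together with (11), (14) and Lemma A1(b). Event (18) has probability at most $\omega^{|g|}/k$ in the complete case, and at most $\omega^{|g|}$ otherwise. Event (19) has probability at most $e^{-\alpha\tau}\omega^{|g|}/k=\omega^{|g|}/n$.

For each possible chain $g$, let $\mathcal E_g$ be the event (19) if $g$ is remote. Otherwise, let $\mathcal E_g$ be the intersection of the events (18) for its pieces. Those events are independent, because the sets $I(\cdot)$ of distinct pieces are disjoint. On $\Omega$,
$$|\hat\eta-\eta|\le\Xi:=\sum_g|g|\,\mathbf 1(\mathcal E_g).$$
At most $j(2M)^j$ chains with $j$ support points have a given time in their support. Summing over remote chains, chains within $M$ of $n+1$, and the remaining chains, we obtain
$$\mathrm E\,\Xi\le\Big(n\cdot\frac1n+M+\frac{|S|(2M+1)}{k}\Big)\sum_{j\ge1}j^2(2M\omega)^j=O(M^2\omega)\to0.$$
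For $\hat\Pi=\Pi$, the risk is at most $\mathrm E\,\Xi+n\mathrm P(\Omega^c)\to0$.

**Step 5: the estimated filter.** It remains to show that (5) satisfies (15) with probability tending to one.

Call $t$ *large* if $\|Z_t\|>u_n/\log n$. The expected number of large times is $O(\log^{2\nu}n)$. Given their positions, the directions of their innovations are independent and have bounded densities on the sphere. A matrix formed by $p$ such directions has smallest singular value below $y$ with probability at most $Ky$. Consequently, the following statements hold with probability tending to one:

- $\max_t\|Z_t\|\le u_n\log^2n$, and at least $p$ innovations have norm above $2u_n$.
- Every large time is farther than $2\ell$ from $S\cup\{0,n\}$, and all other innovations within $2\ell$ of it have norm at most $R^{1/8}$.
- The matrix formed by any $p$ distinct large innovations has an inverse of norm at most $R^{1/8}/u_n$.

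At a large time, we then have $X_{t+j}=\Psi_jZ_t+O(R^{1/8})$ for $|j|\le\ell$, where $\Psi_j=0$ for $j<0$. So there are at least $p$ onsets. Since $A=o(u_n)$, the inequality $\|X_t\|>u_n$ requires a large time in $[t-\ell,t]$. If $t$ is an onset, this time must be $t$ itself.

It follows that $\sum_j\|\hat\Psi_j-\Psi_j\|\le K\ell R^{1/4}/u_n$, with $\hat\Psi_j=0$ for $j>\ell$. A Neumann series gives the same bound for $\hat\Pi-\Pi$. The left side of (15) is thus at most $K\ell^2R^{1/4}\le\sqrt R$. ∎

### Proof of Theorem 2

Since $\Gamma(u)\ge\nu_0u$, we have $V_n\le K\log n$. Hence $w\le W^\pm\le V_n+\tau=O(\log n)$.

**Choice of a pattern.** If $w<(\log n)^{1/3}$, let $g$ be a single anomaly. By (8), both $W(g)$ and $N_\infty(g)$ are $o(\log n)$.

Otherwise, take $h$ with $W(h)-\tau_h\le V_n+1$, and let $g$ be its first piece. By causality and (12), $W(g)\le W(h)$. Also $\tau_g\ge\tau_h$. Lemma A1(b) gives $|g|=o(\log n)$ and $N_\infty(g)=o(\log n)$.

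In both cases, $I(g)$ fits in a block of $M$ consecutive times. With $x=(W(g)-\tau_g)_+$, Lemma A2 gives
$$\Lambda_g(x)\le(\mathcal I_n+o(1))\log n. \tag{20}$$
Write $g=g^+-g^-$ for the decomposition into positive and negative parts. If $g$ has constant sign, we may assume $g^-=0$.

**The prior.** Place fixed anomalies at the first $\lfloor k\rfloor$ times. Choose $m$ disjoint blocks of length $M$ among the remaining times. Independently in each block, place a translate of $g^+$ with probability $\pi$, and the corresponding translate of $g^-$ otherwise. Here
$$(m,\pi)=\begin{cases}(\lfloor n/(2M)\rfloor,\ k/n),&g^-=0,\\ (\lfloor k/M\rfloor,\ 1/2),&g^-\ne0.\end{cases}$$
Except with probability $e^{-k/(KM)}$, this adds at most $|g|k/M=o(k)$ anomalies, so that $\eta\in H_{n,\beta}$.

Observing $X$ is equivalent to observing $Y$. Subtract the known contribution of the fixed anomalies. By (2), $\|f-f(\cdot-b)\|_1\le K\|b\|$. By (12), deleting the signal that each block sends outside itself therefore changes the law by $o(n^{-2})$ in total variation.

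After this change, the blocks are $m$ independent two-point problems. With $b_t=-b_t(g)$, each has Bayes error
$$e_n=\int\min\Big\{\pi\prod_tf(z_t),\ (1-\pi)\prod_tf(z_t-b_t)\Big\}\,dz,$$
where $t$ runs over one block. The minimax Hamming risk is at least $me_n-o(1)$, and the minimax error probability is at least $1-(1-e_n)^m-o(1)$. It suffices to prove that $me_n\to\infty$.

**The two-point bound.** Let $(u_t)$ attain $\Lambda_g(x)$. For each of the $N=N_\infty(g)$ times with $\|b_t\|\ge1/R$, restrict $z_t$ to a ball $\mathcal U_t$. If $u_t\le1$, this ball has centre $0$ and radius $e^{w_tu_t}$. Otherwise it has centre $b_t$ and radius $e^{w_t(2-u_t)}$. By (2),
$$\operatorname{vol}(\mathcal U_t)\inf_{\mathcal U_t}f\ge K^{-1}e^{-w_tc(u_t)},\qquad \operatorname{vol}(\mathcal U_t)\inf_{\mathcal U_t}f(\cdot-b_t)\ge K^{-1}e^{-w_tc(2-u_t)}.$$
At the at most $M$ other times, $f(z-b_t)\ge e^{-K/R}f(z)$ for all $z$. Using (10) and $W(g)-x\le\tau_g$, we obtain
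$$e_n\ge K^{-N-1}e^{-\Lambda_g(x)}\min\{\pi,(1-\pi)e^{-\alpha\tau_g}\}\ge\pi\,n^{-o(1)}e^{-\Lambda_g(x)}.$$
Since $m\pi\ge k/(4M)$, relation (20) gives $me_n\ge n^{1-\beta-\mathcal I_n-o(1)}\to\infty$. ∎

## Appendix C. Proofs of statements in Section 3

### Proof of Theorem 3

By (8) and Lemma A1(c), $W^+/w\to d^+$ and $W^\pm/w\to d^\pm$ as $A\to\infty$. Thus $\mathcal I_n$ converges to the left side of (6), which is infinite if $d^\pm=\infty$.

Otherwise, that expression is continuous and nondecreasing in $\gamma$, and strictly increasing where it is positive. It tends to $0$ as $\gamma\to0$ and to $\infty$ as $\gamma\to\infty$. The claim follows from Theorems 1 and 2. ∎

### Proof of Theorem 4

Translate each pattern so that it starts at time $0$. Then $|b_t(h)|=A|s_t|$, where
$$s_t=\theta s_{t-1}+h_t,\qquad s_{-1}=0,\qquad s_0=\pm1.$$
We repeatedly use
$$\frac{x_+^2}{2\lambda}\le\sum_{j\ge0}(x-j\lambda)_+\le\frac{x_+^2}{2\lambda}+x_+. \tag{21}$$
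Nonnegative patterns satisfy $s_t\ge\theta^t$, with equality for a single anomaly. Hence $W^+\sim w^2/(2\lambda)$.

**Part (i).** Fix $y\ge0$ and put $m=\lfloor yw\rfloor+1$. The $2^m$ subset sums of $1,\theta,\dots,\theta^{m-1}$ lie in a bounded interval, so two of them differ by at most $K2^{-m}$. Their difference defines a pattern supported on $m$ consecutive times, at the last of which $|s_t|\le K2^{-m}$. By (21), its weight is at most
$$\Big(y+\frac{(1-y\log2)_+^2}{2\lambda}\Big)w^2+O(w).$$
Thus $W^\pm\le(\kappa(\theta)+o(1))w^2$, and
$$\limsup\mathcal I_n\le\mu\Big(\min\Big\{\frac r{2\lambda}-\frac\beta\alpha,\ \kappa(\theta)r\Big\}\Big)_+. \tag{22}$$
The right side is below $1-\beta$ for $r<r^*(\theta)$ and above it for $r>r^*(\theta)$. Theorem 2 gives (i).

**Part (ii).** It suffices to prove that $W^\pm\ge(\kappa(\theta)-o(1))w^2$. Then $\mathcal I_n$ converges to the right side of (22), and Theorem 1 applies.

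If $\theta\le1/2$ and $h_t\ne0$, then $|s_t|\ge1-\sum_{j=1}^t2^{-j}\ge\theta^t$. By induction, $|s_t|\ge\theta^t$ for all $t$, and (21) gives the claim.

Now let $\xi=1/\theta$ be a Garsia number. Let $\mathcal S$ consist of the archimedean places of $\mathbb Q(\xi)$ and the places above $2$. Put $\mathrm N_{\mathcal S}(x)=\prod_{\mathfrak v\in\mathcal S}\|x\|_{\mathfrak v}$, normalized so that the product formula holds and the archimedean factors multiply to the absolute field norm $|\mathrm{Nm}\,x|$. Then $\mathrm N_{\mathcal S}(\xi)=1$, and $\mathrm N_{\mathcal S}(x)\le|\mathrm{Nm}\,x|$ for algebraic integers $x$. We use the following case of Evertse's theorem [5, Theorem 2].

> For every $j\ge1$ and $\epsilon>0$, there is $C>0$ with the following property. Let $x_1,\dots,x_j$ be algebraic integers of $\mathbb Q(\xi)$ with no vanishing nonempty subsum, and let $H$ be the largest modulus of their conjugates. Then
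> $$|x_1+\dots+x_j|\prod_{i=1}^j\mathrm N_{\mathcal S}(x_i)\ge CH^{-\epsilon}\max_i|x_i|. \tag{23}$$

Let $P\ne0$ have coefficients in $\{-1,0,1\}$ and degree below $l$. Since $\xi$ is not a unit, $P(\xi)\ne0$. The other conjugates of $\xi$ have moduli greater than one, with product $2/\xi$. This gives Garsia's bound [9]:
$$1\le|\mathrm{Nm}\,P(\xi)|\le K|P(\xi)|(2/\xi)^l\le K2^l. \tag{24}$$

Fix $\delta\in(0,1/2)$. We need only consider patterns with $W(h)\le\kappa(\theta)w^2$. Let $T^*$ be the first $t\ge0$ with $|s_t|\le e^{-w}$. Call $t\in[0,T^*]$ *high* if $|s_t|>e^{-\delta w}$, and *low* otherwise. Let $m$ be the number of high times. Each contributes at least $(1-\delta)w$ to $W(h)$, so $m\le Kw$.

A *segment* is a maximal run of high times together with the next low time. Let the segments have starting times $t_i$ and lengths $l_i$, $i=1,\dots,j$, so that $\sum_il_i=m+j$. Each segment starts with a nonzero entry of $h$. If $t-1$ and $t$ are both low, then $h_t=0$. Thus $h$ vanishes on $[0,T^*]$ outside the segments.

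Put $P_i(z)=\sum_{0\le t<l_i}h_{t_i+t}z^t$. Then
$$\theta^{l_i-1}|P_i(\xi)|=|s_{t_i+l_i-1}-\theta^{l_i}s_{t_i-1}|\le2e^{-\delta w}.$$
By (24), $l_i\ge\delta w$, and hence $j\le K/\delta$. Each run of low times in $[0,T^*]$ has length at most $w/\lambda+2$. Therefore $T^*\le K_\delta w$, for a constant $K_\delta$ depending on $\delta$.

Let $T=t_j+l_j-1$ and $x_i=\xi^{t_i}P_i(\xi)$, so that $s_T=\theta^T\sum_ix_i$. By (24), no subsum of the $x_i$ vanishes, and
$$\mathrm N_{\mathcal S}(x_i)\le K2^{l_i}\quad(i<j),\qquad \mathrm N_{\mathcal S}(x_j)\le K2^{l_j}\theta^T|x_j|.$$
Also $H\le(T+1)2^T$. Since $j$ is bounded, we may apply (23) with $\epsilon$ small in terms of $\delta$. For large $w$, this gives
$$|s_T|\ge2^{-m}e^{-\delta w}.$$

The pattern vanishes on $(T,T^*]$, and $A|s_{T^*}|\le1$. Put $w'=(1-\delta)w$. Adding the contributions of the high times and of $[T,T^*]$, we obtain from (21) that
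$$W(h)\ge mw'+\frac{(w'-m\log2)_+^2}{2\lambda}\ge\kappa(\theta)(1-\delta)^2w^2.$$
Letting $\delta\to0$ proves (ii).

**Part (iii).** It suffices to show that $|s_t|\ge e^{-K(t+1)}$ for all patterns and all $t\ge0$, since this implies $W^\pm\ge w^2/K$. If $\theta=i/j$ in lowest terms, then $j^ts_t$ is an integer congruent to $\pm i^t$ modulo $j$. Hence $|s_t|\ge j^{-t}$.

For almost every $\theta$, the required bound is the exponential separation property familiar from Bernoulli convolutions (cf. [11, 13]). We include a proof. Fix $\theta_1<\theta_2<1$, and let $P$ have coefficients in $\{-1,0,1\}$ with $P(0)=\pm1$.

These polynomials are uniformly bounded on compact subsets of the unit disc. By Jensen's formula, each has at most $m$ zeros $z_i$ in $|z|<\theta_2$, for some $m=m(\theta_2)\ge1$. Dividing by the Blaschke product of these zeros and applying Harnack's inequality gives $|P(x)|\ge K^{-1}\prod_i|x-z_i|$ on $[0,\theta_1]$.

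The set of $x\in[0,\theta_1]$ with $|P(x)|<4^{-mt}$ therefore has measure at most $K4^{-t}$. There are at most $3^{t+1}$ such polynomials of degree at most $t$. By the Borel–Cantelli lemma, almost every $\theta\le\theta_1$ satisfies $|P(\theta)|\ge e^{-K(t+1)}$ for all of them and all $t$, with $K$ depending on $\theta$. Each $s_t$ has the form $\theta^jP(\theta)$ with $j\le t$. Letting $\theta_1\to1$ proves (iii).

**Part (iv).** We have $d^\pm<\infty$ exactly when some pattern has $s_t=0$ at its last support point. This is the stated condition on $\theta$, so Theorem 3 gives the equivalence.

Every $\theta\in(1/2,1)$ has a greedy expansion $1=\sum_{j\ge1}e_j\theta^j$ with $e_j\in\{0,1\}$ [12]. The positive roots of $\sum_{j\le m}e_jx^j=1$ converge to $\theta$ as $m\to\infty$. This proves density.

If $\theta=(\sqrt5-1)/2$, the pattern $(1,1,-1)$ gives $s=(1,1+\theta,0,0,\dots)$. Every pattern has $s_0s_1\ne0$, so $d^\pm=2$, while $d^+=\infty$. Equation (6) becomes $2\mu\gamma=1-\beta$.

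**Part (v).** For fixed $h$ and $n$, the weight $W(h)$ is continuous in $\theta$. Hence, with $W^\pm$ evaluated at $A_n$, the set
$$O_m=\{\theta\in(1/2,1):\ W^\pm<(\log n)/m\text{ for some }n\ge m\}$$
is open. It contains the roots from (iv), because at each of them $W^\pm=O(\log A_n)=o(\log n)$. It is therefore dense.

By Baire's theorem, $\bigcap_mO_m$ with the algebraic numbers removed is a dense $G_\delta$ set. On this set, $\mathcal I_n\le\nu W^\pm/\log n\to0$ along a subsequence, and Theorem 2 applies. ∎
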